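# Invariance of the $(r,\theta)$ swap process via an exchange of two uniform variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise deterministic Markov processes yield Monte Carlo samplers that travel along straight lines and change velocity at random times. Terenin and Thorngren found such a sampler with a nonlinear transition function, in which the old speed determines the new angle and the old angle determines the new speed. They established its invariance by solving a Fokker-Planck equation. We give a simpler proof. Their differential equation matches two distribution functions, so their transition function only exchanges two independent uniform variables. An induction on the number of switches then gives invariance. The proof is self-contained and uses no generator, adjoint, or Jacobian of the transition function. It covers every positive, continuously differentiable target density, and also shows that the stationary process does not explode.

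**Keywords:** Continuous-time MCMC, Invariant Distribution, Markov Chain Monte Carlo, Piecewise Deterministic Markov Process

## 1. Introduction

Bayesian computation often relies on simulating a Markov process that preserves a posterior distribution $\pi$. The first task for any new sampler is to prove that it does preserve $\pi$.

Samplers built from *piecewise deterministic Markov processes* (PDMPs) [1,2] include the bouncy particle sampler [3,4], which reflects its velocity, and variants that redraw the velocity at random [2,5,6]. Terenin and Thorngren [7, Theorem 3] added a deterministic, nonlinear rule that trades speed for angle. Their proof takes the formal adjoint of the generator, splits the Jacobian of the transition function into three determinants, and separates the resulting equation into two reciprocal differential equations.

We show that in suitable coordinates their rule is the map $(a,b)\mapsto(b,a)$ of the unit square, and that their theorem holds because this map preserves area.

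Several ingredients are known. The balance condition in Lemma 2 appears in Fearnhead et al. [2], Michel et al. [5], and Vanetti et al. [6], where it is obtained from the generator. Michel et al. also generate the outgoing angle from a uniform variable, which is our $b$. Our induction adapts a classical argument for minimal jump processes [8,9], and Tyran-Kamińska [10] develops the corresponding semigroup theory for PDMPs. Our contribution is to identify the swap as an exchange of uniform variables, and to give a short passage from balance to invariance that allows the speed to change. No result of these papers is assumed.

Section 2 constructs the processes and Section 3 contains the proof. Section 4 gives an example, and Section 5 compares the argument with earlier ones.

## 2. Piecewise Deterministic Markov Processes

We use the construction of Davis [1], for a state $z=(x,v)\in\mathbb R^p\times\mathbb R^p$. It has three ingredients.

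1. *Deterministic dynamics:* in time $t$ without a switch, $(x,v)$ moves to $(x+tv,v)$.
2. *Switching rate:* a continuous function $\lambda(x,v)\ge0$.
3. *Transition distribution:* a Markov kernel $\mathbb Q$, applied at each switch, that leaves $x$ unchanged.

Let $E_1,E_2,\dots$ be independent unit exponential variables and let $T_0=0$. The $m$th switch occurs at the first time $T_m$ at which the integral of $\lambda$ along the path since $T_{m-1}$ reaches $E_m$. If there is no such time, then $T_m=\infty$. This defines $Z_t=(X_t,V_t)$ for $t<\zeta=\lim_mT_m$. We call the process *$\pi$-invariant* if $Z_0\sim\pi$ implies that $\zeta=\infty$ almost surely and that $Z_t\sim\pi$ for all $t$.

Motion without a switch and a single switch are described by the nonnegative kernels

$$
K_t(z,\cdot)=\exp\Big\{-\int_0^t\lambda(x+sv,v)\,ds\Big\}\,\delta_{(x+tv,\,v)},
\qquad
J(z,\cdot)=\lambda(z)\,\mathbb Q(z,\cdot).
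$$

Starting from $z$, the time of the first switch and the state just after it have joint law $dt\,(K_tJ)(z,\cdot)$. Hence, if $Z_0\sim\mu$, the law of $Z_t$ on the event $\{T_j\le t<T_{j+1}\}$ is $\mu K_t$ for $j=0$, and for $j\ge1$ it is

$$
\int_{0<t_1<\dots<t_j<t}\mu K_{t_1}JK_{t_2-t_1}\cdots JK_{t-t_j}\,dt_1\cdots dt_j .
$$

Put $\mu^m_t=\mathbb P(Z_t\in\cdot\,,\ t<T_m)$. Summing over $j\le m$, with $s=t-t_j$ the time since the last switch, gives

$$
\mu^0_t=0,\qquad \mu^{m+1}_t=\mu K_t+\int_0^t\mu^m_{t-s}JK_s\,ds. \tag{1}
$$

All terms are nonnegative, so Tonelli's theorem justifies every exchange of integrals, here and below.

## 3. Piecewise Linear Markov Processes

We work in the class considered in [7]. As there, $\pi$ denotes both a distribution and its density, while $\pi/2$ is the right angle.

**Definition 1.** Let $\pi(x)$ be a positive, continuously differentiable probability density on $\mathbb R^p$. Let $\pi(v)$ be the standard Gaussian density, and put $\pi(x,v)=\pi(x)\pi(v)$. The *piecewise linear Markov process* with jointly measurable transition function $F_x(v)$ is the process of Section 2 with

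$$
\lambda(x,v)=\max\{0,-v\cdot\nabla\ln\pi(x)\},\qquad \mathbb Q\big((x,v),\cdot\big)=\delta_{(x,F_x(v))}.
$$

We first reduce invariance to a statement about velocities at a fixed position.

**Lemma 2.** *Suppose that for every $x$, the map $F_x$ carries the measure $\lambda(x,v)\pi(v)\,dv$ to the measure $\lambda(x,-v)\pi(v)\,dv$. Then the process is $\pi$-invariant.*

**Proof.** Write $\bar\lambda(x,v)=\lambda(x,-v)$. The definition of $\lambda$ and the hypothesis give, respectively,

$$
\bar\lambda=\lambda+v\cdot\nabla\ln\pi(x),\qquad \pi J=\bar\lambda\pi. \tag{2}
$$

By translation in $x$, the measure $\pi K_s$ has density

$$
q_s(x,v)=\pi(x-sv,v)\exp\Big\{-\int_0^s\lambda(x-\tau v,v)\,d\tau\Big\}.
$$

Likewise, $\pi JK_s=(\bar\lambda\pi)K_s$ has density $\bar\lambda(x-sv,v)\,q_s(x,v)$. By the first identity in (2), this equals $-\partial_sq_s(x,v)$. Integrating over $s\in[0,t]$ gives

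$$
\pi=\pi K_t+\int_0^t\pi JK_s\,ds. \tag{3}
$$

Now let $Z_0\sim\pi$. Comparing (1) with (3), induction on $m$ gives $\mu_t^m\le\pi$ for all $t$. Letting $m\to\infty$,

$$
\mathbb P(Z_t\in\cdot\,,\ t<\zeta)\le\pi\qquad\text{for all }t\ge0. \tag{4}
$$

It remains to show that no mass is lost. By (4), the distance traveled, $L=\int_0^{t\wedge\zeta}\|V_s\|\,ds$, has mean at most $t\int\|v\|\pi(v)\,dv<\infty$. So almost surely $L$ is finite and

$$
\int_0^{t\wedge\zeta}\lambda(Z_s)\,ds\le L\sup_{\|y-X_0\|\le L}\|\nabla\ln\pi(y)\|<\infty. \tag{5}
$$

On $\{\zeta\le t\}$ the left side equals $\sum_mE_m$, which is almost surely infinite. Hence $\mathbb P(\zeta\le t)=0$ for every $t$. Both sides of (4) are therefore probability measures, and so they are equal. $\square$

We now describe the swap. Let $p\ge2$, fix $x$ with $\nabla\ln\pi(x)\ne0$, and let $n$ be the unit vector in the direction of this gradient. Off the axis through $n$, a vector in either half-space $\{\pm v\cdot n>0\}$ can be written uniquely as

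$$
v_\pm(r,\theta,u)=r\,(\pm\cos\theta\;n+\sin\theta\;u),
\qquad r>0,\quad 0<\theta<\pi/2,\quad u\perp n,\quad\|u\|=1.
$$

In both half-spaces the volume element is $dv=r^{p-1}\sin^{p-2}\theta\,dr\,d\theta\,du$. Here $du$ is surface measure on the unit sphere of $n^\perp$, which is counting measure when $p=2$.

Switches occur only when $v\cdot n<0$, so we measure the incoming angle from $-n$ and the outgoing angle from $n$. This convention is implicit in [7]: the function $r'(\theta)$ there is defined only for acute angles, and the proof there takes $F_x$ to reverse the sign of $v\cdot n$ and keep $u$ fixed. Primes denote new coordinates, not derivatives.

**Theorem 3** (Terenin and Thorngren [7]). *There is exactly one $k>0$ for which*

$$
\frac{d\theta'(r)}{dr}=\frac{k\,r^pe^{-r^2/2}}{\cos[\theta'(r)]\,\sin^{p-2}[\theta'(r)]},
\qquad\theta'(0)=0,\quad\theta'(\infty)=\pi/2 \tag{6}
$$

*has a solution. This solution is unique and strictly increasing. Let $r'(\theta)$ be its inverse. Then the piecewise linear Markov process with*

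$$
F_x\big(v_-(r,\theta,u)\big)=v_+\big(r'(\theta),\theta'(r),u\big) \tag{7}
$$

*is $\pi$-invariant.*

On the ray $\theta=0$, which is a null set, we read (7) as $F_x(v)=0$ because $r'(0)=0$. The values of $F_x$ where $\lambda=0$ play no role.

**Proof.** Let $c=\int_0^\infty s^pe^{-s^2/2}\,ds$, and define

$$
A(r)=\frac1c\int_0^rs^pe^{-s^2/2}\,ds,\qquad B(\theta)=\sin^{p-1}\theta .
$$

These are increasing diffeomorphisms from $(0,\infty)$ and $(0,\pi/2)$, respectively, onto $(0,1)$.

For $r>0$, a solution of (6) cannot meet a zero of the denominator, so the boundary conditions confine it to $(0,\pi/2)$. There the differential equation says that $B(\theta'(r))-(p-1)kc\,A(r)$ is constant. The boundary conditions say that this constant is zero and that $(p-1)kc=1$. Thus (6) is equivalent to

$$
k=\frac1{(p-1)c},\qquad\theta'=B^{-1}\circ A,
$$

and then $r'=A^{-1}\circ B$. Use $a=A(r)$, $b=B(\theta)$ and $u$ as coordinates on each half-space. Since $A(r'(\theta))=b$ and $B(\theta'(r))=a$, the map (7) becomes

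$$
(a,b,u)\longmapsto(b,a,u). \tag{8}
$$

The two measures in Lemma 2 are the restrictions of $|v\cdot\nabla\ln\pi(x)|\,\pi(v)\,dv$ to the two half-spaces. On each of them, with the same constants of proportionality,

$$
|v\cdot\nabla\ln\pi(x)|\,\pi(v)\,dv
\;\propto\;\big(r^pe^{-r^2/2}\,dr\big)\big(\cos\theta\,\sin^{p-2}\theta\,d\theta\big)\,du
\;\propto\;da\,db\,du. \tag{9}
$$

The exchange (8) preserves $da\,db\,du$, so $F_x$ carries the first measure to the second. Where $\nabla\ln\pi(x)=0$, both measures vanish. Lemma 2 now applies. $\square$

## 4. Example: Velocity Resampling and Stochastic Gradients

The experiments in [7] also resample the velocity and subsample the data. For the exact swap (7), the same proof covers both modifications.

Suppose that $\nabla\ln\pi=M^{-1}\sum_{i=1}^Mg_i$ for continuous vector fields $g_i$, such as minibatch gradients with control variates. At rate $M^{-1}\max\{0,-v\cdot g_i(x)\}$, apply (7) with $g_i(x)$ in place of the gradient. At a constant rate $\rho\ge0$, redraw $v$ from $\pi(v)$. The total rate is

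$$
\lambda(x,v)=\rho+\frac1M\sum_{i=1}^M\max\{0,-v\cdot g_i(x)\}.
$$

The proof of Lemma 2 used the form of $\lambda$ and $\mathbb Q$ only in (2) and (5). The first identity in (2) holds because the $g_i$ average to the gradient. The second holds term by term: (8) and (9) apply to each $g_i$, and resampling preserves $\rho\pi$. The bound in (5) becomes

$$
\rho t+L\max_i\sup_{\|y-X_0\|\le L}\|g_i(y)\|,
$$

which is again finite. The modified process is therefore $\pi$-invariant.

## 5. Discussion

Equation (9) explains why the swap works. When velocities are weighted by their switching rate, speed and angle are independent. Their ranks $a$ and $b$ are then independent uniform variables and may be exchanged. This observation replaces the Jacobian decomposition and separation of variables in [7].

It also shows that the orientation conventions do not matter. Replacing (8) by $(b,a,-u)$ or by $(1-b,a,u)$ still preserves $da\,db\,du$. The identity map in these coordinates is the bouncy particle sampler. Since $A$ is the distribution function of a $\chi_{p+1}$ variable, the exact swap can also be written without $k$:

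$$
\theta'(r)=\arcsin\big(A(r)^{1/(p-1)}\big),\qquad r'(\theta)=A^{-1}\big(\sin^{p-1}\theta\big).
$$

A reader who accepts the balance criterion of [2,5,6] needs only the proof of Theorem 3. We proved Lemma 2 because a formal generator calculation needs a further argument before it describes the law of $Z_t$. For samplers based on reflection, this has been supplied by differentiating the law in time [4, supplement], by identifying a core of the generator [11], by passing to the embedded chain under an integrability condition [12], and by reversing paths [13]. Reflections conserve speed and volume. The swap conserves neither, and its outgoing speed is unbounded as $\theta\to\pi/2$. Lemma 2 is unaffected, because it asks only that $F_x$ be measurable and balanced, and the inequality (4) that yields invariance also rules out explosion.

No regularity hypothesis on the target is stated in [7], and we have used the customary one. The proof also works when $\ln\pi$ is only locally Lipschitz, with the gradient set to zero where it does not exist. The rate is then locally bounded, which suffices for Section 2 and for (5). By the theorems of Rademacher and Fubini, for almost every $(x,v)$ the locally Lipschitz function $s\mapsto q_s(x,v)$ has the stated derivative at almost every $s$, which suffices for (3).

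Like the original theorem, our result concerns invariance under the exact transition function. It makes no claim about ergodicity, or about the large-$p$ approximation used for computation in [7].
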